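# Local connectedness and manifold structure of weakly regular sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a closed subset of $\mathbb R^n$ which is weakly regular (equivalently, Clarke regular) at each of its points is locally connected: nearby points are joined in the set by short Lipschitz paths. Such a set is a $\mathcal C^1$ manifold around each point of a dense relatively open subset, and its topological and Hausdorff dimensions agree. In Asplund spaces, local connectedness and a manifold theorem with Fréchet differentiable graphs hold for sets which are, in addition, compactly epi-Lipschitz. This assumption cannot be dropped: in any infinite dimensional Asplund space, every compact metric space is homotopy equivalent to a compact everywhere weakly regular set. As an application, weakly regular functions on $\mathbb R^n$ which are locally Lipschitz on a closed connected domain are determined, up to a constant, by their subdifferentials.

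**Mathematics Subject Classifications (2020):** 49J52, 49J53, 54D05, 46B20.

**Key words:** weak regularity, Clarke regularity, local connectedness, intrinsic distance, compactly epi-Lipschitz sets, integration of subdifferentials.

## 1 Introduction

Clarke regularity is the basic hypothesis under which the calculus rules of nonsmooth analysis become equalities. Jourani [11] introduced a version of it suited to Asplund spaces, *weak regularity*, in which the inequality defining Fréchet normals holds locally uniformly with respect to the normal vector. He showed that in finite dimension it reduces to the usual notion. He also showed that it follows from prox-regularity, from amenability and from weak submonotonicity of the normal cone. These results explain where weak regularity comes from, but they leave open what it implies for the set itself.

For stronger notions a good deal is known. Sets of positive reach are neighbourhood retracts (Federer [8]), and their manifold points form a dense open subset (Rataj and Zajíček [19]; see [17] for WDC sets). Subsmooth sets satisfy a normal inequality which is uniform in the base point [3]. Lewis, Nicolae and Tian [13] proved that nearby points of an amenable or prox-regular subset of $\mathbb R^n$ are joined by almost straight smooth paths. They stress how little the general theory says about connectedness, and they note that their conclusion fails for the Clarke regular set $\{(u,v):u^2=v^4\}$. In all these classes some estimate holds uniformly around the reference point. The closest result we know without such uniformity is due to Ghomi and Howard [10], and concerns sets whose tangent cones are continuously varying hyperplanes.

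Our purpose is to show that regularity alone, assumed at each point but with no uniformity, already governs the local structure. Let $C\subset\mathbb R^n$ be closed and weakly regular at each of its points; these are the sleek sets of [2]. We prove the following.

- The intrinsic distance of $C$ induces the Euclidean topology. In particular, $C$ is locally path connected.
- $C$ is a $\mathcal C^1$ manifold around each point of a dense relatively open subset.
- The topological and Hausdorff dimensions of $C$ both equal the largest dimension $k$ of its tangent cones. Outside a countably $(k-1)$-rectifiable set, the intrinsic distance to a point is asymptotically the Euclidean distance.

The first statement admits no general modulus and no analogue for higher connectivity. It extends to compactly epi-Lipschitz sets in Asplund spaces, and so does a form of the second. Without this compactness property, weak regularity puts no restriction on the homotopy type of a compact set in infinite dimension. We do not know whether normal sequential compactness would suffice in spaces which are not weakly compactly generated.

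Three of our tools come from elsewhere. Lemma 3.1 is a form of the viability theorem and of the Clarke–Ledyaev inequality [5, 6]. The selection of a reachable point of extremal dimension is the idea of Krener's accessibility theorem [12]. The oscillating coordinates of Section 9 are modelled on snowflake embeddings [1].

Sections 2 and 3 fix the notation and the background. Section 4 introduces a property shared by epi-Lipschitz sets and by compactly epi-Lipschitz weakly regular sets. Local connectedness is deduced from it in Section 5, and the manifold theorem in Section 6. Section 7 is devoted to dimension and to the intrinsic distance in $\mathbb R^n$, and Section 8 to the integration of subdifferentials. The last section contains the infinite dimensional construction.

## 2 Notations

In what follows $X$ is a real Asplund space with dual $X^*$, and $C$ is a nonempty closed subset of $X$. The space $\mathbb R^n$ carries its Euclidean norm. We write $B(x,r)$ for the closed ball, $d(\cdot,S)$ for the distance to a set $S$, and $\psi_C$ for the indicator function of $C$. If $E$ is a subspace of $X$, then $B_E$ is its closed unit ball and $\|x^*\|_E$ is the norm of the restriction of $x^*$ to $E$.

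A *path* is a Lipschitz mapping from a compact interval into a finite dimensional subspace of $X$. The *intrinsic distance* of $C$ is

$$\rho_C(x,y)=\inf\{\operatorname{length}(\gamma):\ \gamma \text{ is a path in } C \text{ from } x \text{ to } y\}\in[0,+\infty].$$

It is symmetric, satisfies the triangle inequality, and dominates $\|x-y\|$.

A set is *countably $j$-rectifiable* if it is a countable union of Lipschitz images of subsets of $\mathbb R^j$.

## 3 Tools from nonsmooth analysis

Our references are [16] and [21]. Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and finite at $x$. The *Fréchet subdifferential* $\partial_Ff(x)$ consists of the $x^*$ such that

$$f(y)\ge f(x)+\langle x^*,y-x\rangle+o(\|y-x\|).$$

The *limiting subdifferential* $\partial f(x)$ consists of the weak-star limits of sequences $x_k^*\in\partial_Ff(x_k)$ with $x_k\to x$ and $f(x_k)\to f(x)$. We put

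$$N_F(C,x)=\partial_F\psi_C(x),\qquad N(C,x)=\partial\psi_C(x),$$

and denote the contingent cone by $T(C,x)$.

The function $f$ is *Mordukhovich regular* at $x$ if $\partial f(x)=\partial_Ff(x)$. Following [11], it is *weakly regular* (WR) at $x$ if for each $x^*\in\partial f(x)$ there are $\varepsilon>0$ and a function $\varphi\ge0$, with $\varphi(0)=0$ and $\varphi(t)=o(t)$, such that

$$\langle y^*,y-x\rangle\le f(y)-f(x)+\varphi(\|y-x\|)$$

for all $y\in B(x,\varepsilon)$ and $y^*\in\partial f(x)\cap B(x^*,\varepsilon)$. Both notions apply to $C$ through $\psi_C$. Weak regularity implies Mordukhovich regularity.

The set $C$ is *normally sequentially compact* at $x$ if $\|x_k^*\|\to0$ whenever $x_k\to x$, $x_k^*\in N_F(C,x_k)$ and $x_k^*\to0$ weak-star. It is *compactly epi-Lipschitz* (CEL) at $x$ [4] if there are a compact set $H$ and $\varepsilon>0$ such that

$$C\cap B(x,\varepsilon)+tB(0,\varepsilon)\subset C+tH\qquad\forall t\in\,]0,\varepsilon[. \tag{1}$$

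It is *epi-Lipschitz* at $x$ if $H$ can be taken to be a point. In finite dimension every set is CEL. In weakly compactly generated Asplund spaces, for instance reflexive ones, CEL is equivalent to normal sequential compactness [7].

We shall use four known facts.

**(F1)** Bounded sequences in $X^*$ have weak-star convergent subsequences, and separable subspaces of $X$ have separable duals.

**(F2)** Let $\phi:X\to\mathbb R$ be Lipschitz and bounded below on $C$, and let $\eta>0$. Then there are $z\in C$, $y\in X$, $z^*\in N_F(C,z)$ and $y^*\in\partial_F\phi(y)$ such that

$$\|y-z\|<\eta,\qquad \phi(z)<\inf_C\phi+\eta,\qquad\|y^*+z^*\|<\eta.$$

This is Ekeland's principle combined with the fuzzy sum rule [16, Theorem 2.33].

**(F3)** If $\phi$ is Lipschitz with constant $\ell$ near $x$, then $\partial(f+\phi)(x)\subset\partial f(x)+\ell B_{X^*}$ [16, Theorem 2.33].

**(F4)** In $\mathbb R^n$ the graph of $N(C,\cdot)$ is closed. Weak regularity of $C$ at $x$ is equivalent to Mordukhovich regularity [11, Corollary 4.3], that is, to Clarke regularity. In that case $T(C,x)$ and $N(C,x)$ are mutually polar convex cones [21, Chapter 6].

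The next lemma is of a known type [5, 6]. We include a proof because we need it in Asplund spaces.

**Lemma 3.1** *Let $U\subset X$ be open and let $Q\subset X$ be nonempty, compact and convex. Suppose that*

$$\min_{q\in Q}\langle z^*,q\rangle\le0\qquad\forall z\in C\cap U,\ \forall z^*\in N_F(C,z). \tag{2}$$

*Let $x\in C$ and $t>0$ satisfy $x+[0,t]Q\subset U$. Then there is $\gamma:[0,t]\to C$ with $\gamma(0)=x$ and*

$$\gamma(s')-\gamma(s)\in(s'-s)Q\qquad\text{for }0\le s\le s'\le t. \tag{3}$$

**Proof.** We first show that $C$ meets $x+tQ$. Suppose that it does not. Choose $\varepsilon>0$ so that $2\varepsilon t$ is smaller than the distance from $x+tQ$ to $C$ and than the distance from $x+[0,t]Q$ to $X\setminus U$. The function

$$\phi(y)=\min_{0\le s\le t}\big(d(y,x+sQ)-\varepsilon s\big)$$

is $1$-Lipschitz and bounded below, and $\phi(x)\le0$. Apply (F2) with $\eta<\varepsilon t/3$.

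Since $\phi(z)<\varepsilon t$, the point $z$ belongs to $U$. Moreover

$$\phi(y)<2\eta<\varepsilon t-\eta<d(y,x+tQ)-\varepsilon t,$$

so the minimum defining $\phi(y)$ is attained at some $s<t$. For $q\in Q$ and $0<h<t-s$ we have $sQ+hq\subset(s+h)Q$, and hence $\phi(y+hq)\le\phi(y)-\varepsilon h$. Therefore $\langle y^*,q\rangle\le-\varepsilon$, and

$$\langle z^*,q\rangle\ge\varepsilon-\eta\|q\|\qquad\forall q\in Q.$$

For small $\eta$ this contradicts (2).

Now apply this result $p$ times with step $t/p$. We obtain points $x_0=x,x_1,\dots,x_p$ of $C$ with $x_{i+1}-x_i\in(t/p)Q$. The piecewise affine interpolations satisfy (3) and take their values in the compact set $x+[0,t]Q$. By Ascoli's theorem a subsequence converges uniformly as $p\to\infty$. The limit satisfies (3) and lies in $C$. $\diamondsuit$

## 4 Relatively wedged sets: Definition and local description

For $x\in C$ we consider the two-sided Fréchet normals

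$$L(C,x)=N_F(C,x)\cap[-N_F(C,x)].$$

This is the linear space of all $x^*$ such that $\langle x^*,y-x\rangle=o(\|y-x\|)$ for $y\in C$. We denote its dimension by $m(x)$.

**Definition 4.1** *The set $C$ is relatively wedged at $x\in C$ if it is normally sequentially compact at $x$ and there is $v\in X$ such that*

$$x^*\in N(C,x),\quad\langle x^*,v\rangle\ge0\quad\Longrightarrow\quad x^*\in L(C,x). \tag{4}$$

The name recalls that epi-Lipschitz sets are called wedged in [6].

**Proposition 4.1** *The set $C$ is relatively wedged at $x$ in each of the following cases:*

*i) $C$ is epi-Lipschitz at $x$;*

*ii) $C$ is CEL and Mordukhovich regular at $x$. In particular, this holds if $C$ is CEL and WR at $x$.*

**Proof.** We begin with a known consequence of (1) (see [15]). Let $z\in C\cap B(x,\varepsilon)$, $z^*\in N_F(C,z)$ and $\|b\|\le\varepsilon$. For small $t$ there is $h_t\in H$ with $z+t(b-h_t)\in C$. Hence $\limsup_{t\to0}\langle z^*,b-h_t\rangle\le0$, and so

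$$\varepsilon\|z^*\|\le\max_{h\in H}\langle z^*,h\rangle. \tag{5}$$

Let $F$ be the span of a finite $\varepsilon/2$-net of $H$. Then (5) gives a constant $c$ such that

$$\|z^*\|\le c\|z^*\|_F\qquad\forall z\in C\cap B(x,\varepsilon),\ \forall z^*\in N_F(C,z). \tag{6}$$

So $C$ is normally sequentially compact at $x$ in both cases.

*i)* If $H=\{h\}$, inequality (5) passes to the elements of $N(C,x)$, and (4) holds with $v=-h$.

*ii)* Put $N=N(C,x)=N_F(C,x)$. This is a convex cone which contains the weak-star limits of its sequences. Let $R:X^*\to F^*$ be the restriction mapping. By (6) and (F1), the convex cone $R(N)$ is closed. Choose $v$ in the relative interior of its polar cone in $F$.

Let $x^*\in N$ satisfy $\langle x^*,v\rangle\ge0$. The functional $Rx^*$ is nonpositive on the polar cone and nonnegative at a relative interior point, so it vanishes on that cone. By the bipolar theorem, $-Rx^*=Ry^*$ for some $y^*\in N$. Then $x^*+y^*$ belongs to $N$ and vanishes on $F$, and (6) gives $y^*=-x^*$. Thus $x^*\in L(C,x)$. $\diamondsuit$

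The following theorem says that, near a relatively wedged point, segments with directions in an open set can be lifted to $C$ modulo a finite dimensional subspace.

**Theorem 4.1** *Let $C$ be relatively wedged at $y$. Then $m(y)<\infty$, and there are a subspace $E$ of dimension $m(y)$, a vector $v$, a constant $M\ge1$ and an open neighbourhood $U$ of $y$ with the following properties.*

*i) If $x\in C$, $t>0$, $B(x,Mt)\subset U$ and $w\in B(v,1)$, there is an $M$-Lipschitz path $\gamma:[0,t]\to C$ such that*

$$\gamma(0)=x,\qquad\gamma(s)\in x+sw+E\quad\forall s\in[0,t].$$

*ii) If $z\in C\cap U$, then $\|z^*\|\le M\|z^*\|_E$ for all $z^*\in L(C,z)$. In particular $m(z)\le m(y)$.*

*iii) If $z\in C\cap U$ and $m(z)=m(y)$, then restriction maps $L(C,z)$ bijectively onto $E^*$, and $z$ is an isolated point of $C\cap(z+E)$.*

**Proof.** If $L(C,y)$ were infinite dimensional, it would contain a bounded $1$-separated sequence, which by (F1) we could take weak-star convergent. Its consecutive differences would contradict normal sequential compactness. So $m(y)<\infty$, and we may choose $E$ of dimension $m(y)$ such that restriction maps $L(C,y)$ bijectively onto $E^*$.

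Let $v_0$ satisfy (4) at $y$. We claim that, for some integer $k\ge1$,

$$\langle z^*,v_0\rangle+\tfrac1k\|z^*\|\le k\|z^*\|_E\qquad\forall z\in C\cap B(y,1/k),\ \forall z^*\in N_F(C,z).$$

Otherwise there are $z_k\to y$ and unit vectors $z_k^*\in N_F(C,z_k)$ with $\langle z_k^*,v_0\rangle+1/k>k\|z_k^*\|_E$. A subsequence converges weak-star to some $z^*\in N(C,y)$, which is nonzero by normal sequential compactness. We have $\|z^*\|_E=0$ and $\langle z^*,v_0\rangle\ge0$. By (4), $z^*\in L(C,y)$. The choice of $E$ then gives $z^*=0$, a contradiction.

Put $v=kv_0$, $\kappa=k^2$ and $M=\|v\|+1+\kappa$, and let $U$ be the interior of $B(y,1/k)$. Then

$$\langle z^*,v\rangle+\|z^*\|\le\kappa\|z^*\|_E\qquad\forall z\in C\cap U,\ \forall z^*\in N_F(C,z). \tag{7}$$

*i)* By (7), the set $Q=w+\kappa B_E$ satisfies (2). Since $Q\subset B(0,M)$, Lemma 3.1 gives the path.

*ii)* Add the inequalities (7) for $z^*$ and $-z^*$.

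*iii)* Bijectivity follows from *ii)* and the equality of dimensions. If $z$ were not isolated in $C\cap(z+E)$, then $T(C,z)$ would contain a unit vector $e\in E$. All elements of $L(C,z)$ vanish at $e$, which is impossible since their restrictions fill $E^*$. $\diamondsuit$

## 5 Local connectedness from weak regularity

We now state the main result.

**Theorem 5.1** *Let $C$ be WR and CEL, or more generally relatively wedged, at each of its points in a neighbourhood of $x_0\in C$. Then*

$$\rho_C(x,x_0)\to0\qquad\text{as }x\to x_0,\ x\in C, \tag{8}$$

*and $x_0$ has a base of path connected relatively open neighbourhoods in $C$.*

**Proof.** Suppose that (8) fails. Then there are $\varepsilon>0$ and $x_k\to x_0$ in $C$ with $\rho_C(x_k,x_0)\ge\varepsilon$ for all $k$. Decreasing $\varepsilon$, we may assume that $C$ is relatively wedged at each point of $C\cap B(x_0,\varepsilon)$.

Let $S$ be the set of all $y\in C$ for which there are an infinite set $I\subset\mathbb N$ and points $y_k\in C$, $k\in I$, converging to $y$ and satisfying

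$$\rho_C(x_0,y)+\sup_{k\in I}\rho_C(x_k,y_k)<\varepsilon. \tag{9}$$

We have $x_0\in S\subset B(x_0,\varepsilon)$. Choose $y\in S$ minimizing the integer $m(y)$, together with points $y_k$ as in (9). Let $E$, $v$, $M$ and $U$ be given by Theorem 4.1 at $y$. Fix $t>0$ so small that $B(y,2Mt)\subset U$ and

$$\rho_C(x_0,y)+\sup_{k\in I}\rho_C(x_k,y_k)+2Mt<\varepsilon.$$

For large $k\in I$, the vector $w_k=v+(y-y_k)/t$ belongs to $B(v,1)$ and $B(y_k,Mt)\subset U$. Theorem 4.1 *i)* gives $M$-Lipschitz paths

$$\gamma_k(s)=y_k+sw_k+e_k(s),\qquad s\in[0,t],$$

in $C$, with $e_k(s)\in E$ and $e_k(0)=0$. The mappings $e_k$ are equi-Lipschitz and $E$ is finite dimensional. After shrinking $I$, we may therefore assume that $\gamma_k$ converges uniformly to an $M$-Lipschitz path $\gamma$ in $C$, starting at $y$, with $\gamma(s)\in y+sv+E$.

Put $z_k=\gamma_k(t)$ and $z=\gamma(t)$. Then $z_k\to z$, $z\in U$, and

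$$\rho_C(x_0,z)+\sup_{k\in I}\rho_C(x_k,z_k)<\varepsilon. \tag{10}$$

Thus $z\in S$. The minimality of $m(y)$ and Theorem 4.1 *ii)* give $m(z)=m(y)$, so $z$ is isolated in $C\cap(z+E)$.

On the other hand, the choice of $w_k$ ensures that

$$z_k\in y_k+tw_k+E=y+tv+E=z+E.$$

Hence $z_k=z$ for all large $k\in I$. Then (10) gives $\rho_C(x_k,x_0)<\varepsilon$, a contradiction. This proves (8).

The same conclusion holds at all points of $C$ near $x_0$. So for small $r>0$ the set $\{x\in C:\rho_C(x,x_0)<r\}$ is relatively open. It is path connected and contained in $B(x_0,r)$. $\diamondsuit$

**Corollary 5.1** *Let $C$ be WR and CEL, or more generally relatively wedged, at each of its points. Then its connected components are relatively open, and any two points of one component are joined by a path in $C$. If $X$ is finite dimensional, they are joined by a shortest path, and each bounded set meets only finitely many components.*

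**Proof.** The sets $\{y\in C:\rho_C(x,y)<\infty\}$ form a partition of $C$ into relatively open path connected sets, so they are the components. In finite dimension, the remaining assertions follow from Ascoli's theorem and from the compactness of closed bounded sets. $\diamondsuit$

The next three examples show the limits of Theorem 5.1. First, weak regularity at the point $x_0$ alone is not enough.

**Example 1** *Consider the closed subset of $\mathbb R^2$*

$$C=([0,1]\times\{0\})\cup\bigcup_{j\ge2}\{(s,s^2/j):1/j\le s\le1\}.$$

*The cone $N_F(C,0)$ is the half-plane $\{x_1^*\le0\}$. At a point of $C$ with abscissa $s<1$, the contingent cone contains a vector $(1,p)$ with $|p|\le2s$. So all limiting normals at $0$ lie in the same half-plane, and $C$ is WR at $0$. Each arc is a connected component, and the left endpoints of the arcs tend to $0$. Hence $C$ is not locally connected at $0$.*

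Next, the convergence in (8) can be arbitrarily slow.

**Example 2** *Let $1\ge t_1>s_1>t_2>s_2>\cdots$ tend to $0$, and put*

$$C=(\mathbb R_+\times\{0\})\cup\bigcup_{j\ge1}\{(s,s_j(t_j-s)^2):s_j\le s\le t_j\}.$$

*Away from the origin, $C$ is locally a $\mathcal C^1$ curve, possibly with an endpoint, or a union of two $\mathcal C^1$ curves which are tangent where they meet. At the origin the argument of Example 1 applies. So $C$ is WR everywhere. The left endpoint $x_j$ of the $j$-th arc satisfies*

$$\|x_j\|\le2s_j,\qquad\rho_C(x_j,0)\ge t_j,$$

*and $s_j$ may be chosen as small as we wish in terms of $t_j$.*

Finally, local connectedness in dimension $p$ can fail for each $p\ge1$.

**Example 3** *Let $\theta:\mathbb R^p\to\mathbb R_+$ be of class $\mathcal C^\infty$, and let $C\subset\mathbb R^{p+1}$ be the union of the graphs of $\theta$ and $-\theta$. The graphs are tangent wherever they meet, so $C$ is WR everywhere.*

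*Choose $\theta$ positive exactly on the interiors of pairwise disjoint closed balls $B_j$ shrinking to $0$. The set $C\cap(B_j\times\mathbb R)$ is a topological $p$-sphere. It is a retract of $C$: send $(x,s)$ with $x\notin B_j$ to $(x',0)$, where $x'$ is the point of $B_j$ nearest to $x$. Thus each neighbourhood of $0$ contains a $p$-sphere which cannot be contracted in $C$.*

## 6 Manifold structure from weak regularity

**Definition 6.1** *A graph of codimension $m$ is a set $\{u+g(u):u\in\Omega\}$, where*

- *$X=Z\oplus E$, with $Z$ closed and $\dim E=m$;*
- *$\Omega$ is a nonempty open subset of $Z$;*
- *$g:\Omega\to E$ is Lipschitz and Fréchet differentiable, and $u\mapsto g'(u)h$ is continuous for each $h\in Z$.*

In finite dimension, such a graph is a $\mathcal C^1$ submanifold.

**Theorem 6.1** *Let $C$ be WR and CEL, or more generally relatively wedged, at each of its points. Then each nonempty relatively open set $O\subset C$ contains a relatively open subset of $C$ which is a graph of codimension $\min_{x\in O}m(x)$. In particular, the points around which $C$ is a graph form a dense relatively open subset of $C$.*

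Choose $y\in O$ minimizing $m$. Take $E$, $v$, $M$ and $U$ from Theorem 4.1, and shrink $U$ so that $C\cap U\subset O$. Then Theorem 4.1 *iii)* applies at every point of $C\cap U$. The theorem will be deduced from the following lemma.

**Lemma 6.1** *There is a nonempty relatively open set $O_1\subset C\cap U$ which meets each translate of $E$ in at most one point.*

**Proof.** The Baire space $C\cap U$ is the union of the sets

$$G_j=\{z\in C\cap U:\ C\cap(z+E)\cap B(z,1/j)=\{z\}\},\qquad j\ge1.$$

Hence some $G_j$ is dense in a nonempty relatively open set $O_1\subset C\cap U$, which we take of diameter less than $1/j$.

Suppose that $a\ne b$ belong to $O_1$ and that $a-b\in E$. Choose $t>0$ with $(2M+1)t<\|a-b\|$, so small that $B(a,Mt)$ and $B(b,Mt)$ lie in $U$ and meet $C$ only inside $O_1$.

Theorem 4.1 *i)* gives $a_1\in O_1\cap B(a,Mt)$ with $a_1\in a+tv+E$. Pick $a'\in G_j\cap O_1$ with $\|a'-a_1\|\le t$. Applying the same assertion at $b$ with $w=v+(a'-a_1)/t$, we find $b'\in O_1\cap B(b,Mt)$ such that

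$$b'\in b+tv+a'-a_1+E=a'+E.$$

The choice of $t$ gives $b'\ne a'$, while $\|b'-a'\|<1/j$. This contradicts $a'\in G_j$. $\diamondsuit$

**Proof of Theorem 6.1.** Let $Z$ be a closed complement of $E$, and let $P$ be the projection onto $Z$ along $E$. Fix $a\in O_1$ and $r>0$ with $B(a,2r)\subset U$ and $C\cap B(a,2r)\subset O_1$. Let $V$ be the interior of $B(a,r)$. Take $t>0$ with $2Mt<r$, and let $\Omega$ be the open ball of $Z$ with centre $P(a+tv)$ and radius $t$.

For $u=P(a+tv)+h\in\Omega$, apply Theorem 4.1 *i)* at $a$ with $w=v+h/t$. It shows that $C\cap V$ meets $u+E$. By Lemma 6.1 it does so in a single point, which we write $u+g(u)$. Thus the relatively open set $C\cap V\cap P^{-1}(\Omega)$ equals $\{u+g(u):u\in\Omega\}$.

Let $u\ne u'$ belong to $\Omega$, and put $p=u+g(u)$, $p'=u'+g(u')$ and $s=\|u-u'\|$. Then $Ms<r$. Follow for time $s$ a path from $p$ with $w=v$, and a path from $p'$ with $w=v+(u-u')/s$. Both end in $O_1\cap(u+sv+E)$, so their endpoints coincide. Hence $\|p-p'\|\le2M\|u-u'\|$, and $g$ is Lipschitz.

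Given $e^*\in E^*$, let $x^*(u)$ be its unique extension belonging to $L(C,p)$. The relation $\langle x^*(u),p'-p\rangle=o(\|p'-p\|)$ reads

$$\langle e^*,g(u')-g(u)\rangle=-\langle x^*(u),u'-u\rangle+o(\|u'-u\|).$$

As $E$ is finite dimensional, $g$ is Fréchet differentiable.

Finally, let $u_k\to u$ in $\Omega$. The sequence $x^*(u_k)$ is bounded by Theorem 4.1 *ii)*. If $x^*$ is the weak-star limit of a subsequence, then $x^*$ and $-x^*$ both belong to $N(C,p)$. One of them satisfies the premise of (4) at $p$, so $x^*\in L(C,p)$. Since $x^*$ extends $e^*$, it equals $x^*(u)$. By (F1) the whole sequence converges weak-star to $x^*(u)$. This gives the continuity of $g'(\cdot)h$. $\diamondsuit$

**Remark 1** *The exceptional set can be large in measure. In Example 3, choose $\theta$ vanishing exactly on a nowhere dense closed set $A\subset\mathbb R^p$ of positive measure. Then $C$ is not a $\mathcal C^1$ manifold around any point of $A\times\{0\}$.*

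## 7 Dimension and intrinsic distance in finite dimension

Recall from [11] that $N(C,\cdot)$ is *weakly submonotone* at $x_0$ if

$$\liminf_{k\to\infty}\Big\langle x_k^*-u_k^*,\frac{x_k-x_0}{\|x_k-x_0\|}\Big\rangle\ge0$$

for all $x_k\to x_0$ in $C\setminus\{x_0\}$ and all bounded sequences $x_k^*\in N(C,x_k)$ and $u_k^*\in N(C,x_0)$. This property implies weak regularity, and the converse fails [11, Theorem 7.2 and Example 7]. We show that for an everywhere WR set this failure, as well as the behaviour of Example 2, is confined to a set of lower dimension.

**Theorem 7.1** *Let $C\subset\mathbb R^n$ be WR at each of its points. Put $k=\max_{x\in C}\dim T(C,x)$, and let $\Sigma$ be the set of points of $C$ at which $T(C,x)$ is not a linear subspace. Then:*

*i) $C$ is countably $k$-rectifiable, and its topological and Hausdorff dimensions equal $k$;*

*ii) $\Sigma$ is countably $(k-1)$-rectifiable, and is empty if $k=0$;*

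*iii) at each nonisolated point $x_0\in C\setminus\Sigma$, the mapping $N(C,\cdot)$ is weakly submonotone and*

$$\lim_{x\to x_0,\ x\in C\setminus\{x_0\}}\frac{\rho_C(x,x_0)}{\|x-x_0\|}=1.$$

We need a covering lemma of a classical kind (compare [9, 3.3.5]).

**Lemma 7.1** *Let $C\subset\mathbb R^n$. The set of all $x\in C$ such that $T(C,x)\cap[-T(C,x)]$ lies in a subspace of dimension $j$ is countably $j$-rectifiable.*

**Proof.** Fix a countable dense family of orthogonal projections of rank $j$. Fix also a countable base of the unit sphere which is closed under finite unions.

Let $x$ belong to the set in question, and let $\Theta$ be the compact set of unit vectors of $T(C,x)$. There are a projection $P$ in the family and an integer $i$ with $\|Pu\|>1/i$ on $\Theta\cap(-\Theta)$. By compactness, the same inequality holds on $W\cap(-W)$ for some basic open set $W\supset\Theta$. Increasing $i$, we may assume that

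$$\frac{x'-x}{\|x'-x\|}\in W\qquad\forall x'\in C\cap B(x,1/i),\ x'\ne x.$$

If $x$ and $x'$ have the same data $(P,W,i)$ and $\|x-x'\|\le1/i$, then $\|x-x'\|\le i\|P(x-x')\|$. Each of the countably many classes therefore splits into countably many pieces on which $P$ has a Lipschitz inverse. $\diamondsuit$

**Proof of Theorem 7.1.** By (F4), $T(C,x)$ is a convex cone whose span is $L(C,x)^\perp$. The subspace $T(C,x)\cap[-T(C,x)]$ has dimension at most $k$, and at most $k-1$ if $x\in\Sigma$. Lemma 7.1 gives *ii)* and the rectifiability in *i)*.

Since $\min_Cm=n-k$, Theorem 6.1 shows that $C$ contains a manifold of dimension $k$. The topological dimension never exceeds the Hausdorff dimension, so both equal $k$.

We turn to *iii)*. Let $P$ be the orthogonal projection onto $T(C,x_0)$, and put $E=T(C,x_0)^\perp=N(C,x_0)$. In the definition of weak submonotonicity, the cluster points of the unit secants lie in $T(C,x_0)$, and those of $x_k^*-u_k^*$ lie in $E$. So the scalar products tend to $0$.

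Let $\delta>0$. Since $N(C,x_0)=E$, there is an open ball $U$ centred at $x_0$ such that

$$\|Pz^*\|\le\delta\|z^*\|_E\qquad\forall z\in C\cap U,\ \forall z^*\in N_F(C,z).$$

Since $T(C,x_0)\cap E=\{0\}$, we may also assume that $C\cap U\cap(x_0+E)=\{x_0\}$.

For $x\in C$ close to $x_0$, put $w=P(x_0-x)$ and $Q=w+\delta\|w\|B_E$. Then (2) holds and $x+[0,1]Q\subset U$. Lemma 3.1 gives a path from $x$, of length at most $(1+\delta)\|x-x_0\|$, which ends in $C\cap U\cap(x_0+E)$. It therefore ends at $x_0$. $\diamondsuit$

## 8 Integration from weak regularity

Regular locally Lipschitz functions on a connected open set are determined by their subdifferentials up to a constant [20]. For extended-valued functions, results of this kind were obtained by Poliquin [18] and by Thibault and Zagrodny [22] under convexity-like assumptions. Theorem 5.1 allows us to treat WR functions whose domain may be nonconvex, may have empty interior, and may be as irregular as the sets of Examples 2 and 3.

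**Theorem 8.1** *Let $f,g:X\to\mathbb R\cup\{+\infty\}$ have the same closed connected domain $C$. Suppose that*

*i) $C$ is CEL at each of its points (this is automatic in finite dimension);*

*ii) the restrictions of $f$ and $g$ to $C$ are locally Lipschitz;*

*iii) $f$ and $g$ are WR, or only Mordukhovich regular, at each point of $C$.*

*If $\partial f(x)\cap\partial g(x)\ne\emptyset$ for all $x\in C$, and in particular if $\partial f=\partial g$, then $f-g$ is constant on $C$.*

**Proof.** Near a point $x\in C$ we may write $f=\tilde f+\psi_C$, where $\tilde f$ is Lipschitz on $X$ with some constant $\ell$. Applying (F3) to $f-\tilde f$ gives

$$N(C,x)\subset\partial f(x)+\ell B_{X^*}=\partial_Ff(x)+\ell B_{X^*}.$$

In particular $\partial f(x)\ne\emptyset$. For $x^*\in N(C,x)$ and $\lambda>0$, this inclusion applied to $\lambda x^*$ yields

$$\limsup_{y\to x,\ y\in C\setminus\{x\}}\frac{\langle\lambda x^*,y-x\rangle}{\|y-x\|}\le2\ell.$$

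Letting $\lambda\to\infty$, we get $x^*\in N_F(C,x)$. So $C$ is Mordukhovich regular everywhere. By Proposition 4.1 and Corollary 5.1, any two of its points are joined by a path $\gamma$ in $C$.

The mappings $\gamma$, $f\circ\gamma$ and $g\circ\gamma$ are Lipschitz with finite dimensional range, hence differentiable almost everywhere. At an interior point $s$ where all three are differentiable, choose $x^*\in\partial_Ff(\gamma(s))\cap\partial_Fg(\gamma(s))$. The subgradient inequalities, used on both sides of $s$, give

$$(f\circ\gamma)'(s)=\langle x^*,\gamma'(s)\rangle=(g\circ\gamma)'(s).$$

Thus $f-g$ is constant along $\gamma$. $\diamondsuit$

**Remark 2** *Assumption ii) cannot be weakened to lower semicontinuity. The function equal to $0$ on $]-\infty,0]$ and to $c>0$ on $]0,+\infty[$ is WR everywhere, and its subdifferential does not depend on $c$.*

## 9 Weak regularity without normal compactness

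In this section we show that the CEL assumption cannot be omitted in any infinite dimensional Asplund space.

**Theorem 9.1** *Let $X$ be infinite dimensional and let $A$ be a nonempty compact metric space. Then there are a compact convex set $K\subset X$ and a compact set $C\subset X$ such that $C$ is WR at each of its points and is homeomorphic to $A\times K$. In particular, $C$ is homotopy equivalent to $A$.*

The set $C$ will be a union of translates of $K$, indexed by $A$. The translations are provided by the following lemma.

**Lemma 9.1** *Let $X$ and $A$ be as above, and let $f_1:A\to[0,1]$ be continuous. There are a closed subspace $V$ with a normalized basis $(e_j)$, a continuous injection $w:A\to V$, a summable sequence of numbers $b_j>0$ and a constant $c$ with the following properties.*

*i) For each $x^*\in X^*$, both $\langle x^*,w(a)-w(a')\rangle$ and $f_1(a)-f_1(a')$ are $o(\|w(a)-w(a')\|)$ as $\|w(a)-w(a')\|\to0$, uniformly in $a,a'\in A$.*

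*ii) The compact convex set $K=\{\sum_jb_j\xi_je_j:\sum_j\xi_j^2\le1\}$ satisfies*

$$\|w(a)-w(a')\|\le c\,\|w(a)+k-w(a')-k'\|\qquad\forall a,a'\in A,\ \forall k,k'\in K. \tag{11}$$

**Proof.** Every infinite dimensional Banach space with separable dual contains a normalized shrinking basic sequence [14, Proposition 1.b.13]. By (F1), $X$ contains such a sequence $(e_j)$. Let $V$ be its closed span. Let $P_J$ be the partial sum projections on $V$, with $P_0=0$, and put $R_J=I-P_J$. Let $\beta$ bound the norms of all the $R_J$ and of all the coordinate functionals. The shrinking property means that $\|x^*\circ R_J\|\to0$ for each $x^*\in X^*$.

Complete $f_1$ to a sequence of continuous functions $f_i:A\to[0,1]$ which separates the points of $A$ and in which each term occurs infinitely often. Put

$$w(a)=\sum_{i\ge1}2^{-i}\Big(f_i(a)e_{3i-2}+\cos(4^if_i(a))e_{3i-1}+\sin(4^if_i(a))e_{3i}\Big).$$

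This is a continuous injection, hence a homeomorphism onto its image. We write $\Delta=w(a)-w(a')$ and $\Delta_i=|f_i(a)-f_i(a')|$.

*i)* Fix $i$, and let $l$ be any index with $f_l=f_i$. If $\|\Delta\|$ is small enough, then $4^l\Delta_i\le\pi$. A chord of the unit circle with angle $\alpha\le\pi$ has length at least $2\alpha/\pi$. So one of the coordinates $3l-1$ and $3l$ of $\Delta$ has absolute value at least $2^l\Delta_i/3$, and

$$\Delta_i\le3\beta\,2^{-l}\|\Delta\|.$$

Since $l$ is arbitrarily large, $\Delta_i=o(\|\Delta\|)$ uniformly.

The three coordinates of $\Delta$ in the $i$-th block are at most $2^i\Delta_i$ in absolute value. Hence $\|P_J\Delta\|=o(\|\Delta\|)$ for each $J$. Assertion *i)* now follows from

$$|\langle x^*,\Delta\rangle|\le\|x^*\|\,\|P_J\Delta\|+\|x^*\circ R_J\|\,\|\Delta\|.$$

*ii)* Choose numbers $r_J$ decreasing strictly to $0$, with $r_0>\operatorname{diam}w(A)$, such that

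$$\|\Delta\|\le r_J\quad\Longrightarrow\quad\|P_J\Delta\|\le\tfrac12\|\Delta\|.$$

Put $b_j=2^{-j}r_j/8$, so that $\sum_{j>J}b_j\le r_{J+1}/8$. If $\Delta\ne0$, take $J$ with $r_{J+1}<\|\Delta\|\le r_J$. For $k,k'\in K$ we then have

$$\|R_J(\Delta+k-k')\|\ge\tfrac12\|\Delta\|-\tfrac14r_{J+1}\ge\tfrac14\|\Delta\|.$$

This gives (11) with $c=4\beta$. $\diamondsuit$

**Proof of Theorem 9.1.** Apply Lemma 9.1 with any $f_1$, and put $C=w(A)+K$. By (11), the continuous mapping $(a,k)\mapsto w(a)+k$ is injective. It is therefore a homeomorphism of $A\times K$ onto $C$.

Fix $x=w(a)+k\in C$, and let $N(K,k)$ be the normal cone of convex analysis. We claim that

$$N(C,x)\subset N(K,k). \tag{12}$$

Indeed, let $x_i=w(a_i)+k_i\to x$, and let $x_i^*\in N_F(C,x_i)$ converge weak-star to $x^*$. Since the convex set $w(a_i)+K$ is contained in $C$, we have $x_i^*\in N(K,k_i)$. As $k_i\to k$ and $(x_i^*)$ is bounded, we get $x^*\in N(K,k)$.

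Write $k=\sum_jb_j\xi_je_j$. If $y^*\in N(K,k)$, the sequence $(b_j\langle y^*,e_j\rangle)_j$ is normal to the unit ball of $\ell^2$ at $\xi$, so it is a nonnegative multiple of $\xi$. Hence the restrictions to $V$ of the elements of $N(K,k)$ span a space of dimension at most one. There is therefore a single functional $x_0^*\in X^*$ such that

$$|\langle y^*,h\rangle|\le\|y^*\|\,|\langle x_0^*,h\rangle|\qquad\forall y^*\in N(K,k),\ \forall h\in V.$$

Define

$$\varphi(t)=\sup\{|\langle x_0^*,w(a')-w(a)\rangle|:\ a'\in A,\ \|w(a')-w(a)\|\le ct\}.$$

By Lemma 9.1 *i)*, $\varphi(t)=o(t)$. For $y=w(a')+k'\in C$ and $y^*\in N(C,x)$, relations (11) and (12) give

$$\langle y^*,y-x\rangle\le\langle y^*,w(a')-w(a)\rangle\le\|y^*\|\,\varphi(\|y-x\|).$$

So $C$ is WR at $x$. $\diamondsuit$

**Corollary 9.1** *For an Asplund space $X$, the following assertions are equivalent:*

*i) $X$ is finite dimensional;*

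*ii) every closed subset of $X$ which is WR at each of its points is locally connected;*

*iii) every compact subset of $X$ which is WR at each of its points has finitely many connected components;*

*iv) Theorem 8.1 holds in $X$ without its assumption i).*

**Proof.** Assertion *i)* implies the others by Theorem 5.1, Corollary 5.1 and Theorem 8.1.

Let $X$ be infinite dimensional. Taking the Cantor set for $A$ in Theorem 9.1, we get a compact everywhere WR set which has uncountably many components and is nowhere locally connected. So *ii)* and *iii)* fail.

To disprove *iv)*, we construct a function of the type found by Whitney [23]. Take $A=[0,1]$ and $f_1(a)=a$, so that $C=w(A)+K$ is connected. Define $f(w(a)+k)=a$, and $f=+\infty$ outside $C$. Lemma 9.1 gives

$$|f(y)-f(x)|=o(\|y-x\|)\qquad\text{uniformly for }x,y\in C.$$

Being bounded on $C$, the function $f$ is therefore Lipschitz on $C$. The same estimate shows that $\partial_Ff=N_F(C,\cdot)$ and $\partial f=N(C,\cdot)$ on $C$, and that $f$ is WR wherever $C$ is. Thus $f$ and $\psi_C$ are WR on $C$ and have the same subdifferential, but their difference is not constant on $C$. $\diamondsuit$
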